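# Exact conditional matching priors for linear models with an estimated data covariance matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

Parameter constraints are usually reported as a corner plot, with credible intervals on the diagonal and contours below it. When the data covariance is estimated from simulations, the frequentist coverage of these panels depends on the prior for the true covariance. Power laws of its determinant have been tuned to make the coverage approximately right. We ask whether a prior of any form can make every panel exactly right.

We consider $n_d$ Gaussian data, a linear model with $n_\theta$ parameters, $n_s\ge n_d+2$ simulations, and priors that are uniform in the parameters but otherwise arbitrary. A panel is *matched* if, conditional on the minimum $\chi^2$, its coverage is nominal at every level and for every true covariance. The conditioning is immaterial when the posterior peaks at the best fit.

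We find all priors that match any given set of intervals. Those that match the whole diagonal form an infinite-dimensional family, in which the off-diagonal elements of the Fisher matrix can have any distribution. Nevertheless, whenever the intervals of two parameters are matched, their contours under-cover for some level and covariance. A single prior can match all linear combinations in all models with $n_\theta$ parameters if and only if $n_s>2(n_d-n_\theta)$. Among priors whose posterior peaks at the best fit, the covariance criterion of Percival et al. is met exactly only by those uniform in the Fisher matrix.

**Key words:** methods: statistical – methods: data analysis

## 1 Introduction

Many astrophysical analyses fit a model to Gaussian data whose covariance matrix is known only through simulations. Noise in the estimated covariance biases its inverse (Hartlap, Simon & Schneider 2007) and adds scatter to the best-fitting parameters (Dodelson & Schneider 2013). A Bayesian analysis marginalises over the true covariance, and the prior used for this controls how often the credible regions contain the truth.

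We first fix the notation. The data $x_0$ have dimension $n_d$ and are drawn from $N(E\theta,\Sigma)$, where $E$ is a known matrix of full column rank $n_\theta$. The independent estimate $S$ comes from $n_s\ge n_d+2$ simulations. We set

$$n=n_s-1,\qquad q=n_d-n_\theta,\qquad \nu=n-q,$$

so that $W=nS$ is Wishart distributed with scale $\Sigma$ and $n$ degrees of freedom. The Fisher matrix is $F=E^T\Sigma^{-1}E$. The best fit $\hat\theta$ minimises $\chi^2=(x_0-E\theta)^TS^{-1}(x_0-E\theta)$.

Sellentin & Heavens (2016) used the independence Jeffreys prior and obtained

$$f(\theta|x_0,S)\propto\left[1+\chi^2/n\right]^{-m/2}\tag{1}$$

with $m=n_s$. Percival et al. (2022, hereafter P22) allowed a general power of $|\Sigma|$ as the prior. They chose $m$ so that the average posterior covariance agrees, to second order in the covariance noise, with the scatter of $\hat\theta$. This remains a standard prescription (e.g. Homer, Friedrich & Gruen 2024; Heavens, Whiteway & Sellentin 2026). A power law has only one free number, and P22 suggested that more general priors might also match the shape of the posterior.

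A general prior has infinitely many free numbers, so we can ask for something definite. *Is there one prior for which every panel of a corner plot is an exact confidence region?*

The statistical literature supplies examples of exact matching. For $n_d=n_\theta$, Geisser & Cornfield (1963) found that one power law reproduces Student's intervals while another reproduces Hotelling's ellipsoids. For $n_d>n_\theta$ our problem is the growth-curve model, treated conditionally by Rao (1967) and in a Bayesian way by Geisser (1970). Right-Haar priors and their relatives match particular parameters exactly (Severini, Mukerjee & Ghosh 2002; Berger & Sun 2008).

Our question needs a converse to such examples. Lindley (1958) gave one for models without nuisance parameters. With nuisance parameters, the converses known to us are asymptotic conditions on a fixed smooth prior (see Datta & Mukerjee 2004). They do not apply to priors that depend on $n_s$, as that of P22 does, or that are singular.

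In this paper we prove a finite-sample converse for arbitrary priors on $\Sigma$, taking the prior on $\theta$ to be uniform. We require coverage to hold conditional on the minimum $\chi^2$, so that it survives any cut on goodness of fit. This is the same as ordinary coverage if $n_d=n_\theta$, or if the posterior peaks at $\hat\theta$ as in P22. Under these assumptions the answer to our question is no, even for two parameters.

Section 2 sets up the posterior and reviews the power laws. Section 3 turns matching into a condition on one posterior moment, and Section 4 solves that condition. Section 5 treats intervals and contours together, and Section 6 treats the covariance criterion of P22. We summarise in Section 7 and conclude in Section 8.

## 2 Posteriors for a general prior

### 2.1 Separating the fit from the residuals

After a fixed linear transformation of the data, we may take $E=(I,0)^T$ and $x_0=(y,z)$. The $q$ components $z$ do not respond to the parameters, and

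$$z\sim N(0,\Omega),\qquad y\,|\,z\sim N(\theta+Gz,\,F^{-1}).$$

The triple $(F,G,\Omega)$ parametrises $\Sigma$. The first $n_\theta$ rows of $\Lambda=\Sigma^{-1}$ are $(F,-FG)$. When $q=0$, all terms involving $z$, $G$ and $\Omega$ are absent.

The corresponding sample quantities are

$$A=W_{zz},\qquad \hat G=W_{yz}A^{-1},\qquad R=W_{yy}-\hat GA\hat G^T.$$

They give $\hat\theta=y-\hat Gz$ and $T\equiv\chi^2_{\min}/n=z^TA^{-1}z$. Completing the square,

$$\operatorname{tr}(\Lambda W)=\operatorname{tr}\big\{F\big[R+(G-\hat G)A(G-\hat G)^T\big]\big\}+\operatorname{tr}(\Omega^{-1}A).\tag{2}$$

Define $u=(\hat\theta-\theta)/\sqrt{1+T}$. In repeated trials $u\sim N(0,F^{-1})$, and $R$ is Wishart with scale $F^{-1}$ and $\nu$ degrees of freedom. The four quantities $u$, $R$, $A+zz^T$ and $T$ are independent (Appendix A).

By a *prior* we mean $d\theta\,\Pi(d\Sigma)$, where $\Pi$ is any non-zero Borel measure on the positive definite matrices that gives a proper joint posterior for all data. It may depend on $E$, $n_d$ and $n_s$. Integrating over $\theta$ gives

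$$\Pi(d\Sigma|x_0,S)\propto e^{-\frac12\operatorname{tr}(\Lambda W)-\frac12z^T\Omega^{-1}z}\,\tilde\Pi(d\Sigma),\qquad \tilde\Pi=|F|^{n/2}|\Omega|^{-n_s/2}\,\Pi.\tag{3}$$

Given $\Sigma$, the posterior of $\theta$ is $N(y-Gz,F^{-1})$. Propriety means that the Laplace transform

$$M(W)=\int e^{-\frac12\operatorname{tr}(\Lambda W)}\,\tilde\Pi(d\Sigma)$$

is finite for every positive definite $W$. All posterior moments of $\Lambda$ are therefore finite and continuous in $W$.

A *panel* is the marginal posterior of one or more linear combinations of the parameters. We use equal-tailed intervals in one dimension and highest-density regions otherwise.

**Definition.** A panel is *matched* if, for every $\beta\in(0,1)$ and every $(\theta,\Sigma)$, its region of posterior probability $\beta$ contains the truth with probability $\beta$ conditional on $T$.

### 2.2 Priors that keep the best fit at the peak

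We call a prior *centred* if the posterior density of $\theta$ is maximal at $\hat\theta$ for all data. When $q=0$ every prior is centred.

**Lemma 1.** *A prior is centred if and only if $\Pi=dG\,\Pi_0(dF,d\Omega)$. For a centred prior, conditional and unconditional coverage are equal in every panel.*

*Proof.* The posterior density of $\theta$ is proportional to

$$g(Q)=\int|\Lambda|^{n_s/2}e^{-\frac12\operatorname{tr}(\Lambda Q)}\,\Pi(d\Sigma),\qquad Q=W+(x_0-E\theta)(x_0-E\theta)^T.$$

Decompose $Q$ as we decomposed $W$. At $\theta=\hat\theta+\delta$,

$$A_Q=A+zz^T,\qquad \hat G_Q=\hat G-\delta z^TA_Q^{-1},\qquad R_Q=R+\frac{\delta\delta^T}{1+T}.$$

Stationarity at $\delta=0$ gives $(\partial g/\partial\hat G_Q)A_Q^{-1}z=0$. Every $Q$ can occur with every sufficiently small $z$, so $g$ does not depend on $\hat G_Q$. By Eq. 2, shifting $\hat G_Q$ is equivalent to shifting $\Pi$ in $G$. Uniqueness of Laplace transforms then makes $\Pi$ invariant under translations of $G$.

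Conversely, suppose that $\Pi=dG\,\Pi_0$, and integrate over $G$. The posterior of $(\theta-\hat\theta)/\sqrt{1+T}$ is a mixture of the distributions $N(0,F^{-1})$, with weights proportional to

$$|F|^{\nu/2}|\Omega|^{-n_s/2}\,e^{-\frac12\operatorname{tr}(FR)-\frac12\operatorname{tr}[\Omega^{-1}(A+zz^T)]}\,\Pi_0(dF,d\Omega).\tag{4}$$

This mixture peaks at zero. Whether a region contains the truth depends only on $(u,R,A+zz^T)$, which is independent of $T$. ∎

### 2.3 Posterior with a power-law prior

The Jacobian of our parametrisation is $d\Sigma=|\Omega|^{n_\theta}|F|^{-n_\theta-1}\,dF\,dG\,d\Omega$. Powers of $|\Sigma|$ therefore have the form

$$\Pi_k=|F|^{-(k+1)/2}\,dF\,dG\,H(d\Omega).\tag{5}$$

Provided the posterior is proper, the measure $H$ has no effect on inferences about $\theta$. For $k<\nu+1$, Eq. 4 gives the t-distribution of Eq. 1, with $\nu+1-k$ degrees of freedom and

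$$m=n_s-n_d+2n_\theta-k.\tag{6}$$

For a set $J$ of $j$ parameters, the credible regions are sublevel sets of $\Delta=u_J^T(R_{JJ})^{-1}u_J$. In terms of independent chi-squared variables,

$$\Delta\sim\frac{\chi^2_j}{\chi^2_{\nu+1-k}}\ \text{ under the posterior},\qquad \Delta\sim\frac{\chi^2_j}{\chi^2_{\nu+1-j}}\ \text{ in repeated trials}.\tag{7}$$

The second law is Hotelling's. The panel is matched if $j=k$, conservative if $j<k$, and under-covers if $j>k$. This is the observation of Geisser & Cornfield (1963), carried over to $n_d\ge n_\theta$. It rules out the power laws, and we now turn to all other priors.

## 3 Coverage in the limit of a perfect fit

Coverage is a non-linear function of the prior. We extract a linear condition by letting first $T$ and then $\beta$ tend to zero.

Write $\langle\cdot\rangle_W$ for an average over the posterior of Eq. 3 at $z=0$. For a set $J$ of parameters, let $\Gamma_J=[(F^{-1})_{JJ}]^{-1}$. At $z=0$ the posterior density of $(\theta-y)_J$ is

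$$f_W(t)=\big\langle N(t;0,\Gamma_J^{-1})\big\rangle_W .$$

It is symmetric and strictly decreasing along rays. Let $\mathcal R_\beta(W)$ be its credible region of probability $\beta$.

Let $\mathbb E_\Sigma$ denote the Wishart expectation over $W$, and define

$$\mathbb E^0_\Sigma[X]=\mathbb E_\Sigma\big[|A|^{1/2}X\big]\big/\,\mathbb E_\Sigma\big[|A|^{1/2}\big],$$

with $|A|=1$ if $q=0$. This weighting leaves the distribution of $R$ unchanged.

**Lemma 2.** *As $T\to0$, the conditional coverage of the panel $J$ tends to*

$$c_0(\beta,\Sigma)=\mathbb E^0_\Sigma\big[\Pr\{e_J\in\mathcal R_\beta(W)\,|\,W\}\big],\tag{8}$$

*where $e\sim N(0,F^{-1})$ is independent of $W$. In particular, a matched panel has $c_0=\beta$.*

*Proof.* Write $z=\sqrt T A^{1/2}\omega$, with $\omega$ a unit vector. Given $T$, the density of $(W,\omega)$ is proportional to the Wishart density times

$$|A|^{1/2}\exp\big(-\tfrac12T\,\omega^TA^{1/2}\Omega^{-1}A^{1/2}\omega\big).$$

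After normalisation this converges in $L^1$, and the limiting law of $W$ is that of $\mathbb E^0_\Sigma$. The noise $e=y-\theta-Gz$ is independent of $(W,z)$, and the true value of $(\theta-y)_J$ tends to $-e_J$.

For fixed $W$, dominated convergence shows that the posterior density of $(\theta-y)_J$ is jointly continuous in $z$ and in its argument. It therefore tends to $f_W$ locally uniformly and in $L^1$. The level sets of $f_W$ are null, so the indicator of coverage converges for almost every $e$. Bounded convergence gives Eq. 8. ∎

Now consider $\theta_1$ alone, and set

$$\tau=1/(F^{-1})_{11},\qquad r=R_{11},\qquad c_\nu=\mathbb E\sqrt{\chi^2_\nu}=\frac{\sqrt2\,\Gamma[(\nu+1)/2]}{\Gamma(\nu/2)}.$$

**Lemma 3.** *If $\theta_1$ is matched, then for every $W$*

$$\langle\sqrt\tau\rangle_W=c_\nu/\sqrt r.\tag{9}$$

*Proof.* Let $\Psi(s)=\Pr\{|N(0,1)|\le s\}$, and let $\tau_\Sigma$ be the true value of $\tau$. The half-width $\kappa_\beta(W)$ of $\mathcal R_\beta(W)$ solves $\langle\Psi(\kappa_\beta\sqrt\tau)\rangle_W=\beta$. Lemma 2 says that

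$$X_\beta=\frac{\Psi(\kappa_\beta\sqrt{\tau_\Sigma})}{\langle\Psi(\kappa_\beta\sqrt\tau)\rangle_W}\qquad\text{satisfies}\qquad \mathbb E^0_\Sigma X_\beta=1.\tag{10}$$

As $\beta\to0$ we have $\kappa_\beta\to0$, so $X_\beta\to\sqrt{\tau_\Sigma}/\langle\sqrt\tau\rangle_W$. Appendix B shows that the limit can be taken inside the expectation. Since $\tau_\Sigma r\sim\chi^2_\nu$,

$$\mathbb E^0_\Sigma\big[1/\langle\sqrt\tau\rangle_W\big]=\tau_\Sigma^{-1/2}=\mathbb E^0_\Sigma\big[\sqrt r/c_\nu\big]$$

for every $\Sigma$. Up to a common normalisation, the two expectations are Laplace transforms evaluated at $\Sigma^{-1}/2$. Their integrands agree almost everywhere, and hence everywhere by continuity. ∎

## 4 Exact matching priors

### 4.1 Matching one interval

We call a measure *invariant* under a flow with generating vector field $X$ if it integrates $X\varphi$ to zero for every smooth $\varphi$ of compact support in the positive definite matrices. This condition is linear in $X$.

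**Theorem 1.** *For $a\ne0$, the combination $a^T\theta$ is matched if and only if the measure $|F|\,\Pi$ is invariant under the flows*

$$F\to F+s\,aa^T\qquad\text{and}\qquad G\to G+s\,F^{-1}ac^T\quad(c\in\mathbb R^q),\tag{11}$$

*each of which holds the rest of $(F,G,\Omega)$ fixed. The posterior is then*

$$a^T\theta\sim a^T\hat\theta+\sqrt{(1+T)\,a^TRa/\nu}\;t_\nu.\tag{12}$$

*Proof.* The statement is unchanged by linear reparametrisation, so we take $a^T\theta=\theta_1$. Let $b^T$ and $\hat b^T$ be the first rows of $G$ and $\hat G$. Let $\rho$ denote rows $2,\dots,n_\theta$ of $\Lambda$.

The triple $(\tau,b,\Omega)$ parametrises the marginal precision matrix $\Lambda_*$ of $(y_1,z)$, while $\rho$ parametrises the regression of the remaining data on $(y_1,z)$. These two sets of coordinates vary freely. The matrix $\Lambda$ is $\Lambda_*$, padded with zeros, plus a matrix that depends only on $\rho$. Also, $|F|$ is $\tau$ times a function of $\rho$. If $W_*$ is the $(y_1,z)$ block of $W$, then

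$$\operatorname{tr}(\Lambda_*W_*)=\tau\big[r+(b-\hat b)^TA(b-\hat b)\big]+\operatorname{tr}(\Omega^{-1}A).\tag{13}$$

In these coordinates the flows of Eq. 11 are generated by $\partial_\tau$ and $\tau^{-1}c\cdot\partial_b$. Invariance is therefore equivalent to

$$\Pi=\frac{d\tau}{\tau}\,db\;\Pi'(d\Omega,d\rho).\tag{14}$$

*Sufficiency.* Under Eq. 14 the posterior factorises, so that $(\tau,b)$ is independent of $(\Omega,\rho)$. By Eq. 13, $\tau r\sim\chi^2_\nu$ and $b\,|\,\tau\sim N(\hat b,A^{-1}/\tau)$. Hence $\theta_1|\tau\sim N(\hat\theta_1,(1+T)/\tau)$, which gives Eq. 12. In repeated trials $u_1/\sqrt{r/\nu}$ has the same $t_\nu$ distribution, independently of $T$.

*Necessity.* We solve Eq. 9 in three steps.

**(i) Removing the other parameters.** Eq. 9 reads

$$\int(\sqrt{\tau r}-c_\nu)\,e^{-\frac12\operatorname{tr}(\Lambda W)}\,\tilde\Pi(d\Sigma)=0.$$

Disintegrate $\tilde\Pi$ into measures $\tilde\Pi_\rho$ at fixed $\rho$. Fix $W_*$, which fixes $r$. The remaining entries of $W$ range over an open set, and they multiply exactly the entries of $\rho$ in $\operatorname{tr}(\Lambda W)$. Uniqueness of Laplace transforms gives

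$$\int(\sqrt{\tau r}-c_\nu)\,e^{-\frac12\operatorname{tr}(\Lambda_*W_*)}\,d\tilde\Pi_\rho=0\tag{15}$$

for almost every $\rho$.

Outside one null set of $\rho$, this holds for all rational $W_*$, and the Laplace transform $M_\rho(r,\hat b,A)$ of $\tilde\Pi_\rho$ is finite there. Monotonicity extends the finiteness to all $W_*$, and continuity then extends Eq. 15. We fix such a $\rho$.

**(ii) The dependence on $\tau$.** Fix $\hat b$ and $A$, and let $\lambda(d\tau)$ be the $\tau$-marginal of

$$e^{-\frac12\tau(b-\hat b)^TA(b-\hat b)-\frac12\operatorname{tr}(\Omega^{-1}A)}\,\tilde\Pi_\rho .$$

Eq. 15 becomes

$$\int\sqrt\tau\,e^{-\tau r/2}\,d\lambda=c_\nu\, r^{-1/2}\int e^{-\tau r/2}\,d\lambda\qquad(r>0).$$

Since $r^{-1/2}=\int_0^\infty(2\pi s)^{-1/2}e^{-sr/2}ds$, the measure $\sqrt\tau\,\lambda$ is the convolution of $\lambda$ with $c_\nu(2\pi s)^{-1/2}ds$. Thus $\lambda$ has a density, which we write as $\tau^{\nu/2-1}h(\tau)$.

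The constant $c_\nu/\sqrt{2\pi}$ is the normalisation of the Beta$(\nu/2,1/2)$ density. The convolution equation is therefore

$$h(\tau)=\mathbb E\,h(\tau V)\ \text{ for almost every }\tau,\qquad V\sim\mathrm{Beta}(\nu/2,1/2).$$

Apply the theorem of Lau & Rao (Appendix A) to $x\mapsto h(e^{-x})$. It shows that $h$ is almost everywhere constant. Consequently

$$M_\rho(r,\hat b,A)=r^{-\nu/2}\,\eta(\hat b,A)\tag{16}$$

for some positive function $\eta$.

**(iii) The dependence on $b$.** Take averages with respect to the normalised integrand of $M_\rho$. Eq. 16 gives $\langle\tau\rangle=-2\,\partial_r\log M_\rho=\nu/r$. Differentiating twice in $\hat b$ gives

$$\nabla_{\hat b}^2\log\eta=\operatorname{Cov}\big[\tau A(b-\hat b)\big]-\langle\tau\rangle A\ \succeq\ -\frac\nu rA.$$

The left side does not depend on $r$. Letting $r\to\infty$ shows that $\log\eta$ is convex in $\hat b$.

Next choose $r=1+\hat b^TA\hat b$. The bracket in Eq. 13 is then at least $1+\frac12b^TAb$, so $M_\rho(r,\hat b,A)\le M_\rho(1,0,A/2)$. Hence

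$$\log\eta(\hat b,A)\le C(A)+\tfrac\nu2\log(1+\hat b^TA\hat b).$$

A convex function with this growth is constant, so $M_\rho$ does not depend on $\hat b$.

As in Lemma 1, $\tilde\Pi_\rho$ is now invariant under translations of $b$, say $\tilde\Pi_\rho=db\,\zeta(d\tau,d\Omega)$. Integrating over $b$ shows that the Laplace transform of $\tau^{-q/2}\zeta$ is $r^{-\nu/2}$ times a function of $A$. Thus $\tau^{-q/2}\zeta$ is the product of $\tau^{\nu/2-1}d\tau$ and a measure in $\Omega$.

It follows that $\tilde\Pi$ is the product of $\tau^{n/2-1}d\tau\,db$ and a measure in $(\Omega,\rho)$. By Eq. 3, this is Eq. 14. ∎

Eq. 12 is Rao's conditional interval. The theorem shows that no matched interval can differ from it, however much information the prior contains.

### 4.2 Matching several intervals

**Corollary 1.** *All of $\theta_1,\dots,\theta_{n_\theta}$ are matched if and only if*

$$\Pi=|F|^{-1}\prod_j dF_{jj}\;dG\;H(dF_{\rm off},d\Omega)\tag{17}$$

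*on positive definite $F$, where $F_{\rm off}$ denotes the off-diagonal elements. Every probability measure $H$ gives a proper posterior.*

*Proof.* At fixed $F$, the second set of flows in Eq. 11 generates all translations of $G$. The first set translates the diagonal of $F$. For given $F_{\rm off}$ the allowed diagonals form a non-empty open convex set, so invariance is equivalent to Eq. 17.

For propriety, use Eq. 4 together with $\nu\ge2$, $|F|\le\prod_jF_{jj}$ and $\operatorname{tr}(FR)\ge\lambda_{\min}(R)\sum_jF_{jj}$. The integral over the diagonal is then bounded uniformly in $F_{\rm off}$. The factor involving $\Omega$ is also bounded. ∎

One may thus fix the off-diagonal Fisher elements at theoretical values, or impose sparsity on them. The intervals remain exact even if these assumptions are wrong. An arbitrary function of the off-diagonal precision also appears in Geiger & Heckerman (2002), as the $2\times2$ exception to their characterisation of the Wishart distribution. They assume independence properties of the prior, whereas here Eq. 14 is derived from coverage.

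**Corollary 2.** *Suppose that three pairwise non-proportional combinations of $\theta_1$ and $\theta_2$ are matched. Then all their combinations are matched. For every $\Sigma$ and $\beta$, the $(\theta_1,\theta_2)$ contour of probability $\beta$ has coverage*

$$1-(1-\beta)^{1-1/\nu}<\beta.\tag{18}$$

*Proof.* The three vectors $a$ span the plane, and the three matrices $aa^T$ span its symmetric matrices. The generators in Eq. 11 are linear in $aa^T$ and in $a$ respectively, so invariance extends to every $a$ in the plane.

By Eq. 12 and the Cramér–Wold theorem, the joint posterior is a bivariate $t_\nu$. It assigns probability $(1+c)^{-\nu/2}$ to $\Delta>c$. By Eq. 7, the probability in repeated trials is $(1+c)^{-(\nu-1)/2}$. ∎

### 4.3 One prior for all models

The prior of P22 depends on the model only through $n_\theta$. For exact matching, this convenience requires enough simulations.

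**Corollary 3.** *For a given model, all linear combinations are matched if and only if $\Pi$ has the form of Eq. 5 with $k=1$. A single prior with this property for every $E$ of rank $n_\theta$ exists if and only if*

$$n_s>2(n_d-n_\theta).$$

*It is then proportional to $|\Sigma|^{-n_\theta}d\Sigma$.*

*Proof.* The matrices $aa^T$ span all symmetric matrices, so the first statement follows as in Corollary 1. In terms of the blocks of $\Sigma$, it says that

$$|\Sigma|^{n_\theta}\,\Pi=d\Sigma_{yy}\,d\Sigma_{yz}\,H(d\Sigma_{zz}).$$

This measure is invariant under $\Sigma\to\Sigma+s\,ww^T$ for every $w$ in the column space of $E$. If that holds for every $E$, the measure is a multiple of $d\Sigma$.

The prior $|\Sigma|^{-n_\theta}d\Sigma$ has the required form for every $E$, with $H=d\Omega$. Its posterior is proper exactly when the inverse Wishart integral $\int|\Omega|^{-n_s/2}e^{-\operatorname{tr}(\Omega^{-1}A)/2}d\Omega$ converges, which is when $n_s>2q$. ∎

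## 5 Matching intervals and contours together

Corollary 2 does not settle our question, because a corner plot shows intervals only along the coordinate axes. Eq. 17 leaves a whole measure $H$ with which to correct the contours. We now show that no choice succeeds.

**Theorem 2.** *Suppose that $\theta_1,\dots,\theta_j$ are each matched, with $j\ge2$. Then there are $\Sigma$ and $\beta$ for which their joint credible region has conditional coverage strictly below $\beta$ for all sufficiently small $T$. If the prior is centred, the unconditional coverage is also below $\beta$. This applies in particular when all $n_\theta$ intervals are matched.*

*Proof.* By Lemmas 1 and 2 and Corollary 1, it is enough to find $c_0(\beta,\Sigma)<\beta$. Let $J=\{1,\dots,j\}$, $J'=\{2,\dots,j\}$ and $\tau_i=1/(F^{-1})_{ii}$. Schur complements give

$$|\Gamma_J|=\tau_1\,|(\Gamma_J)_{J'J'}|,\qquad |(\Gamma_J)_{J'J'}|\ge|\Gamma_{J'}|,$$

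with equality in the second relation only if $(F^{-1})_{1J'}=0$.

The block $(\Gamma_J)_{J'J'}$ is a function of $\rho$. By Eq. 14 it is independent of $\tau_1$ under the posterior. Hence $\langle|\Gamma_J|^{1/2}\rangle_W\ge\langle\sqrt{\tau_1}\rangle_W\langle|\Gamma_{J'}|^{1/2}\rangle_W$. Repeating the argument and using Eq. 9,

$$\big\langle|\Gamma_J|^{1/2}\big\rangle_W\ \ge\ \prod_{i\in J}\frac{c_\nu}{\sqrt{R_{ii}}}.\tag{19}$$

The prior and the posterior have the same null sets. The inequality is therefore strict for every $W$, unless $(F^{-1})_{JJ}$ is diagonal $\Pi$-almost everywhere.

**Case 1: the prior allows correlations.** Take a true covariance with $F=I$, so that the $R_{ii}$ are independent $\chi^2_\nu$ variables. As $\beta\to0$, the region $\mathcal R_\beta(W)$ shrinks to the origin. The ratio of its true probability to $\beta$ tends to the ratio of the two densities there, which is $1/\langle|\Gamma_J|^{1/2}\rangle_W$.

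To take expectations we need a dominating function. By Eq. 12 there is a constant $K$, depending only on $\nu$ and $j$, such that the box $|t_i|\le K\sqrt{R_{ii}}$ has posterior probability at least $3/4$. Let $v$ be its volume. For $\beta\le1/2$, probability at least $1/4$ lies inside the box and outside $\mathcal R_\beta$. The density threshold defining $\mathcal R_\beta$ is therefore at least $1/(4v)$, and $\operatorname{vol}\mathcal R_\beta\le4\beta v$.

The true density is bounded and $v$ is integrable. Dominated convergence and Eq. 19 give

$$\lim_{\beta\to0}\frac{c_0(\beta,\Sigma)}\beta=\mathbb E^0_\Sigma\left[\frac1{\langle|\Gamma_J|^{1/2}\rangle_W}\right]<\prod_{i\in J}\frac{\mathbb E^0_\Sigma\sqrt{R_{ii}}}{c_\nu}=1.$$

**Case 2: the prior forbids correlations.** Now $\Gamma_J=\operatorname{diag}(\tau_i)$, and under the posterior each $\tau_i$ is independent of all the others. Thus $f_W$ is a product of t-densities, with credible regions

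$$\sum_{i\in J}\log(1+t_i^2/R_{ii})\le c.$$

The posterior probability of such a region is $\beta=\Pr\{L_1+\dots+L_j\le c\}$, where the $L_i$ are independent copies of $L=\log(1+\chi^2_1/\chi^2_\nu)$.

Let all correlations in the true $(F^{-1})_{JJ}$ tend to one. The $j$ terms of the sum then coincide in the limit, and $c_0\to\Pr\{jL\le c\}$. The variables $jL$ and $\sum_iL_i$ have the same finite mean and different variances, so neither distribution function can dominate the other. Hence $\Pr\{jL\le c\}<\beta$ for some $c$, and $c_0<\beta$ when the correlations are close enough to one. ∎

## 6 Matching the model parameter covariance

We finally return to the criterion of P22. The average posterior covariance is to equal the covariance of the best fit, which is $\mathbb E(1+T)\,F^{-1}=\frac{n-1}{\nu-1}F^{-1}$. No conditioning is involved.

**Theorem 3.** *A centred prior satisfies this criterion for every $\Sigma$ if and only if $\Pi=dF\,dG\,H(d\Omega)$. The posterior is then Eq. 1 with $m=n_s-n_d+2n_\theta+1$, and every panel under-covers at every level.*

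*Proof.* By Lemma 1, the posterior covariance is $(1+T)\bar C$, where $\bar C$ is the mean of $F^{-1}$ under Eq. 4. This is a function of the complete statistic $(R,A+zz^T)$, which is independent of $T$. The criterion says that $\bar C$ is unbiased for $F^{-1}$, so it is equivalent to $\bar C=R/\nu$ almost everywhere.

We now adapt the argument of Diaconis & Ylvisaker (1979) for linear posterior means. Regard $\zeta=|F|^{\nu/2}|\Omega|^{-n_s/2}\Pi_0$ as a measure in $(F,\Omega^{-1})$, and write $\mathcal L$ for the Laplace transform in Eq. 4. The transform of $\operatorname{tr}(F^{-1})\zeta$ is finite almost everywhere, and hence everywhere by monotonicity. For each symmetric matrix $X$, the distributional derivative with respect to $F$ along $X$ satisfies

$$\mathcal L[\partial_X\zeta]=\tfrac12\operatorname{tr}(XR)\,\mathcal L[\zeta]=\tfrac\nu2\,\mathcal L\big[\operatorname{tr}(XF^{-1})\,\zeta\big].$$

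It follows that $\partial_X(|F|^{-\nu/2}\zeta)=0$ on the positive definite matrices, so $\Pi_0=dF\,H(d\Omega)$.

Conversely, for this prior the posterior of $F$ is Wishart with scale $R^{-1}$ and $\nu+n_\theta+1$ degrees of freedom, which gives $\bar C=R/\nu$. The prior is Eq. 5 with $k=-1$, and the remaining claims follow from Eqs 6 and 7. ∎

## 7 Summary

For a Gaussian linear model with $n_s\ge n_d+2$, the posterior of Eq. 1 can meet any one of the following requirements exactly. The last column uses the example of P22, which has $n_s=650$, $n_d=450$ and $n_\theta=4$.

| Requirement | Exponent $m$ | Other panels | Example |
|---|---|---|---|
| Average parameter covariance | $n_s-n_d+2n_\theta+1$ | all under-cover | 209 |
| Intervals for all combinations | $n_s-n_d+2n_\theta-1$ | contours under-cover | 207 |
| All two-parameter contours | $n_s-n_d+2n_\theta-2$ | intervals are conservative | 206 |

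The first posterior is the only solution among centred priors, and the second is the only solution among all priors uniform in $\theta$. For a corner plot we recommend the third, for which no one- or two-parameter panel under-covers.

The approximate formula of P22 gives $m=205.5$ in this example, very close to that recommendation. The differences are small when $\nu$ is large. For a nominal 95 per cent contour, Eq. 18 gives 94.93 per cent at $\nu=203$ and 93.3 per cent at $\nu=10$.

Some care is needed in stating the prior. For a pure power of $|\Sigma|$, the integral over $\Sigma$ that leads to Eq. 1 converges only if $m>n_d-1$. This fails in the example, for the exponent of P22 as well as for those in the table. The divergence involves only $\Omega$, so taking $H$ in Eq. 5 to be a probability measure removes it and gives Eq. 1 as a proper posterior. The prior then depends on $E$. For exact intervals in all directions, Corollary 3 shows that this dependence is unavoidable when $n_s\le2(n_d-n_\theta)$.

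## 8 Conclusions

For Gaussian linear models with a uniform parameter prior, we have determined all priors on the covariance whose credible intervals have exact coverage conditional on the goodness of fit. There are many more of them than the power laws, but all give the same intervals, and none also matches the joint contours of two matched parameters. Within this setting, generalising the form of the prior cannot produce an exact corner plot.

The obstruction is simple. Exact intervals fix the marginal posteriors, and any allowance for correlation then raises the peak of the joint posterior (Eq. 19). The inner contours are consequently too small when the parameters are in fact uncorrelated. A prior that makes no such allowance fails instead when they are strongly correlated.

For priors that are not centred, the conditioning in Theorem 1 is needed. With one parameter, fixing $G=G_0$ and using $d\tau/\tau$ gives Student's interval for the compressed datum $y-G_0z$. This has exact coverage on average over $T$, but is not of the form in Eq. 14. We have not classified priors of this kind, or shown that Theorem 2 extends to their unconditional coverage. We have also not treated non-linear models, or bounded how closely an arbitrary prior can approximate simultaneous matching.

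## Appendix A: Standard results

**Partitioned Wishart matrices** (Muirhead 1982, theorem 3.2.10). The matrix $R$ is Wishart with scale $F^{-1}$ and $\nu$ degrees of freedom, and is independent of $(A,\hat G)$. Given $A$, the matrix $\hat G$ is Gaussian with mean $G$ and covariance $F^{-1}\otimes A^{-1}$.

Given $(A,z)$, it follows that $\hat\theta-\theta\sim N(0,(1+T)F^{-1})$. Hence $u$ is independent of $(R,A,z)$. The distribution of $T$ does not involve $\Omega$, for which $A+zz^T$ is complete and sufficient. Basu's theorem makes these two quantities independent.

**The integrated Cauchy functional equation** (Lau & Rao 1982, a half-line form of the Choquet–Deny theorem). We use the following case. Let $Y$ be a random variable with a density that is positive on $(0,\infty)$ and zero elsewhere. If $\varphi\ge0$ is locally integrable on $[x_0,\infty)$, and $\varphi(x)=\mathbb E\,\varphi(x+Y)$ for almost every $x\ge x_0$, then $\varphi$ is almost everywhere constant. In Section 4.1 we take $Y=-\log V$ and let $x_0\to-\infty$.

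## Appendix B: The limit of small credible intervals

Here we justify taking $\beta\to0$ inside Eq. 10, with no regularity assumption on the prior. Since $\Psi$ is increasing and concave with $\Psi(0)=0$, we have $\Psi(cs)\ge\min(1,c)\Psi(s)$. Therefore

$$X_\beta\le1\Big/\Big\langle\min\big(1,\sqrt{\tau/\tau_\Sigma}\big)\Big\rangle_W .$$

This bound is continuous in $W$, so the convergence is dominated on compact sets of positive definite matrices. To control large or nearly singular $W$, we use the fact that coverage is also exact at other true covariances.

If $0\prec\Sigma'\preceq2\Sigma$, then $\tau_{\Sigma'}\ge\tau_\Sigma/2$, and so $\Psi(\kappa_\beta\sqrt{\tau_\Sigma})\le\sqrt2\,\Psi(\kappa_\beta\sqrt{\tau_{\Sigma'}})$. Exact coverage at $\Sigma'$ gives

$$\mathbb E_{\Sigma'}\big[|A|^{1/2}X_\beta\big]\le\sqrt2\,\mathbb E_{\Sigma'}|A|^{1/2}\le\sqrt2\,\mathbb E_{2\Sigma}|A|^{1/2}\tag{B1}$$

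for every $\beta$.

We claim that the Wishart law with scale $2\Sigma$ and $n-1$ degrees of freedom is a mixture of Wishart laws with $n$ degrees of freedom and scales $0\prec\Sigma'\preceq2\Sigma$. It suffices to check this for $2\Sigma=I$.

Let $W_n$ and $W_{n-1}$ be the sums of the outer products of $n$ independent standard Gaussian vectors and of the first $n-1$ of them. Both are positive definite, because $n-1\ge n_d$. By the polar decomposition of a Gaussian matrix,

$$D=W_n^{-1/2}W_{n-1}W_n^{-1/2}$$

is independent of $W_n$ and orthogonally invariant, with $0\prec D\preceq I$. The matrices $W_{n-1}=W_n^{1/2}DW_n^{1/2}$ and $D^{1/2}W_nD^{1/2}$ have the same eigenvalues. Both are orthogonally invariant, so they have the same distribution. Given $D$, the second is Wishart with scale $D$ and $n$ degrees of freedom, which proves the claim.

The bound in Eq. B1 therefore holds under this mixture. The density of the mixture, relative to the true Wishart density, is a constant times

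$$\ell(W)=|W|^{-1/2}\exp\big[\tfrac14\operatorname{tr}(\Sigma^{-1}W)\big].$$

Hence $\mathbb E^0_\Sigma[\ell X_\beta]\le C$ uniformly in $\beta$. Each set $\{\ell\le K\}$ is compact in the positive definite matrices, and its complement contributes at most $C/K$ to $\mathbb E^0_\Sigma X_\beta$. Letting $\beta\to0$ and then $K\to\infty$ gives $\mathbb E^0_\Sigma[\lim_{\beta\to0}X_\beta]=1$, as required. ∎
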